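\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\one}{\mathbf{1}}

\title{The Efficiency Bound for the Winner's Effect\\ in Experiments with Many Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed-budget experiments that select the best of $K$ treatments and estimate its effect against a control. For two treatments with a fixed gap, Xu, Qian and Gao showed that an adaptive design attains the asymptotic variance of an oracle that knows the winner. We determine the optimal asymptotic variance when $K$ may grow and the gaps may shrink with the budget $T$. Let $H$ be the sum of the inverse squared standardized gaps and $\Ent$ their gap entropy. If $H=o(T)$ and $2H\,\Ent/T\to\rho<1$, a single design gives a normal limit whose variance is the oracle variance divided by $1-\rho$. The design uses no knowledge of the outcome distributions, needs only bounded kurtosis and comparable variances, and is exactly unbiased conditional on the selection. In a minimax sense no adaptive procedure improves the factor $1/(1-\rho)$, and none is root-$T$ consistent when $\rho\ge1$.
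\end{abstract}

\section{Introduction}

Dose-finding studies and online tests often compare many candidate treatments with one control. They end with a treatment to deploy and an estimate of its effect, and both must be paid for from one budget of $T$ units. Xu, Qian and Gao (2025) proposed a two-stage design, MUSE, for this task. Their main theorem (Theorem 4.1 there) concerns two treatments with a fixed nonzero gap. It states that the estimate $\hat\tau$ of the effect of the optimal treatment $w_{\max}$ satisfies
\begin{equation}\label{eq:muse}
\sqrt T\,(\hat\tau-\tau_{w_{\max}})\xrightarrow{d}\calN\big(0,(\sigma_0+\sigma_{w_{\max}})^2\big).
\end{equation}
This is also the limit for an oracle that knows the winner and uses the Neyman allocation. The result leaves three issues open.
\begin{enumerate}
\item Fixed instance vs.\ \textbf{many treatments and small gaps}. On a fixed instance the winner eventually becomes obvious. We want to know how many treatments, and how small a set of gaps, are compatible with \eqref{eq:muse}.
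\item Free selection vs.\ \textbf{costly selection}. When \eqref{eq:muse} is out of reach, we want the best variance that any design and estimator can achieve.
\item Plug-in correction vs.\ \textbf{exact unbiasedness}. The bias correction in MUSE involves unknown parameters, which are replaced by pilot estimates. We want exact unbiasedness given the selection, at no first-order cost.
\end{enumerate}
The answer involves two summaries of the gaps, the total hardness $H$ and the gap entropy $\Ent$, both defined in Section~\ref{sec:model}. When $H=o(T)$,
\[
\text{Optimal asymptotic variance}=\frac{\text{Oracle Neyman variance}}{1-\rho},
\qquad \rho=\lim\frac{2H\,\Ent}{T}.
\]
Every fixed instance with a unique winner has $\rho=0$, which gives the limit \eqref{eq:muse}.

\medskip\noindent\textbf{Contributions}.
\begin{itemize}
\item On the methodological side (Section~\ref{sec:design}), we give a design whose only inputs are $T$ and $K$. It samples by an upper confidence index whose level depends on the rank of each treatment's sample size, and it decides from the data when to switch to estimation.
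\item On the theoretical side (Section~\ref{sec:theory}), we prove that this design is efficient.
\begin{itemize}
\item It attains the variance above for every $\rho<1$ (Theorem~\ref{thm:clt}). In particular, it attains \eqref{eq:muse} whenever $H(1+\Ent)=o(T)$. It is conditionally unbiased in finite samples, and on a fixed instance its allocation converges at rate $T^{-1/4}$, against the $T^{-1/14}$ proved for MUSE (Proposition~\ref{prop:finite}).
\item The factor $1/(1-\rho)$, including the constant $2$ in $\rho$, is optimal among all adaptive designs and all estimators (Theorem~\ref{thm:lower}). The condition $H=o(T)$ cannot be dropped (Proposition~\ref{prop:H}), and two stages do not suffice (Proposition~\ref{prop:two}).
\end{itemize}
\end{itemize}

\noindent\textbf{Organization}. Section~\ref{sec:form} sets up the problem and reviews earlier work. Section~\ref{sec:design} describes the design, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. Examples and all proofs are in the appendices.

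\section{Problem formulation}\label{sec:form}

\subsection{Model}\label{sec:model}

Arm $0$ is the control and arms $1,\dots,K$ are treatments, with $K\ge2$. The potential outcome vectors $(Y_i(0),\dots,Y_i(K))$ are i.i.d.\ across units, and a unit reveals only the outcome of its assigned arm. Arm $w$ has mean $\mu_w$, variance $\sigma_w^2>0$ and effect $\tau_w=\mu_w-\mu_0$. An \emph{instance} is the collection of the $K+1$ marginal laws. The instance, including $K$, may change with $T$. We assume throughout that, for a constant $\kappa$ that is unknown and does not depend on $T$,
\begin{equation}\label{eq:ass}
\EE(Y(w)-\mu_w)^4\le\kappa\sigma_w^4,\qquad \sigma_w\le\kappa\sigma_v\qquad(0\le v,w\le K).
\end{equation}

Unless stated otherwise, the optimal treatment $w_{\max}$ is unique. Let $\calI$ be the set of the other $K-1$ treatments, which we call inferior. For $w\in\calI$ put
\[
\Delta_w=\mu_{w_{\max}}-\mu_w,\qquad h_w=\max\{1,\sigma_w^2/\Delta_w^2\},\qquad H=\sum_{w\in\calI}h_w,\qquad \Delta_{\min}=\min_{w\in\calI}\Delta_w .
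\]
Class $r\ge0$ consists of the $w\in\calI$ with $2^r\le h_w<2^{r+1}$, and $H_r$ is the sum of $h_w$ over this class. Summing over nonempty classes, define
\[
\Ent=\sum_r\frac{H_r}{H}\log\frac{H}{H_r},\qquad \rho_T=\frac{2H\,\Ent}{T}.
\]
Logarithms are natural. Up to standardization and the choice of grid, $\Ent$ is the gap entropy of Chen and Li (2016). A sequence of instances has \emph{load} $\rho\in[0,\infty]$ if
\[
H/T\to0\qquad\text{and}\qquad\rho_T\to\rho .
\]

\subsection{Objectives of selection and estimation}

A \emph{procedure} assigns $T$ units one at a time, using past observations and external randomization. It then reports a treatment $\hat w$ and an estimate $\hat\tau$. For selection we want $\PP(\hat w=w_{\max})\to1$. For estimation we study
\[
Z_T=\frac{\sqrt T\,(\hat\tau-\tau_{w_{\max}})}{\sigma_0+\sigma_{w_{\max}}},
\]
and call the procedure \emph{root-$T$ consistent} along a sequence of instances if $Z_T=O_P(1)$. Following Xu, Qian and Gao, we also ask for conditional unbiasedness:
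\begin{equation}\label{eq:unb}
\EE[\hat\tau\mid\hat w=w]=\tau_w\quad\text{whenever }\PP(\hat w=w)>0 .
\end{equation}
Our design satisfies \eqref{eq:unb}. Our lower bounds do not assume it.

\subsection{Literature}

Variance-optimal allocation goes back to Neyman (1934), and Hahn, Hirano and Karlan (2011) learn it from a pilot. These works fix the contrast in advance. The closest work is Xu, Qian and Gao (2025), where the contrast is selected from the data. They list an arbitrary number of treatments and a faster allocation rate among their future directions. Without a control arm, Zhang, Liu and Shi (2024) prove central limit theorems for the largest mean under upper confidence bound sampling on a fixed instance. Estimating on fresh data to remove selection bias is classical (Cox 1975), and it is one of the baselines in Xu, Qian and Gao.

Gap entropy comes from fixed-confidence best-arm identification. Chen and Li (2016) conjectured that the instance-wise sample complexity at error level $\delta$ has order $H(\log(1/\delta)+\Ent)$. Chen, Li and Qiao (2017) proved this in part. Aronow, Kallus and Lopatto (2026) and Yao, Zhao and Zhou (2026) settled it for unit-variance Gaussian arms. These bounds hold up to constant factors, and an algorithm that does not know the instance pays an extra term of order $\Delta_{\min}^{-2}\log\log\Delta_{\min}^{-1}$. They therefore give neither the limit variance when $\rho>0$ nor the whole range in which \eqref{eq:muse} holds. Garivier and Kaufmann (2016) obtain exact constants in a different regime, where the instance is fixed and $\delta\to0$.

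We use several ideas from the bandit literature. Confidence levels that depend on the horizon and the sample sizes appear in Lai (1987), and the index nearest to ours is that of Lattimore (2018). Stopping when one sample size dominates the others is from Jamieson et al.\ (2014). Sharing the error probability among classes in proportion to $H_r$, and randomizing the instance in the lower bound, both appear in Chen, Li and Qiao (2017). Our change of measure follows Lai and Robbins (1985), and its use across many scales goes back to Farrell (1964).

\section{Experiment design}\label{sec:design}

\subsection{Oracle design}

An oracle that knows the winner and the variances uses the proportions
\[
p_0^*=\frac{\sigma_0}{\sigma_0+\sigma_{w_{\max}}},\qquad p^*_{w_{\max}}=1-p^*_0,\qquad p^*_w=0\quad(w\in\calI).
\]
The following heuristic, which no proof relies on, suggests the cost of not knowing the winner. Dismissing a class-$r$ treatment at error level $\alpha_r$ takes about $2h_w\log(1/\alpha_r)$ units. The winner must survive the tests aimed at every class, so $\sum_r\alpha_r$ must be small. The cheapest choice has $\alpha_r$ proportional to $H_r$ and costs about $2H\,\Ent$ units. This leaves $(1-\rho)T$ units for the Neyman allocation.

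\subsection{Adaptive design}

The $H_r$ are unknown, so we use an observable substitute. At any moment let $N_w$, $\hat\mu_w$ and $\hat\sigma_w^2$ be the sample size, sample mean and sample variance (with divisor $N_w$) of arm $w$. For a treatment $w$, let
\[
R_w=\#\{v\in\{1,\dots,K\}:N_v\ge N_w\}
\]
be the rank of its sample size. Then $N_wR_w/T$ is the share of the budget spent on bringing these $R_w$ treatments to size $N_w$. It takes the place of $\alpha_r$ in the index
\begin{equation}\label{eq:index}
U_w=\hat\mu_w+\frac{\hat\sigma_w}{\sqrt{N_w}}\;z\Big(\frac{N_wR_w}{T}\Big),\qquad z(x)=\sqrt{2\log_+(1/x)}+6,
\end{equation}
where $\log_+=\max\{\log,0\}$. Algorithm~\ref{alg} gives the design. The requirement $T\ge36K$ ensures that the pilot and the reserve of $2q$ units fit in the budget.

\begin{algorithm}[h]
\caption{Rank-calibrated selection followed by Neyman allocation}\label{alg}
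\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$ and $T\ge36K$. Set $m=2\lceil\sqrt{T/K}\rceil$ and $q=\lceil\sqrt T\rceil$.
\STATE \textbf{Pilot stage.} Assign $m$ units to each of the $K+1$ arms.
\STATE \textbf{Selection stage.} Let $w$ be the treatment with the largest index \eqref{eq:index}, breaking ties by label. If
\[
N_w^2\ge T\max_{1\le v\le K,\ v\ne w}N_v,
\]
or if only $2q$ units remain, set $\hat w=w$ and go to line 4. Otherwise assign one unit to $w$ and repeat line 3.
\STATE \textbf{Estimation stage.} Let $T_0$ be the number of units used so far and $T_1=T-T_0$. From the pilot data compute $\hat p=\hat\sigma_0/(\hat\sigma_0+\hat\sigma_{\hat w})$, with $0/0=1/2$. Assign $n_0=q+\lfloor(T_1-2q)\hat p\rfloor$ units to the control and $n_{\hat w}=T_1-n_0$ units to $\hat w$.
\STATE \textbf{Output:} $\hat w$, the difference in means $\hat\tau$, and $\hat V=\hat\sigma_0^2/n_0+\hat\sigma_{\hat w}^2/n_{\hat w}$. Both $\hat\tau$ and $\hat V$ use only the estimation stage.
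\end{algorithmic}
\end{algorithm}

\section{Theory}\label{sec:theory}

\subsection{Asymptotic result}

\begin{theorem}\label{thm:clt}
Along every sequence of instances with load $\rho<1$, Algorithm~\ref{alg} satisfies $\PP(\hat w=w_{\max})\to1$, $T_0/T\xrightarrow{P}\rho$, and
\[
\frac{\sqrt T\,(\hat\tau-\tau_{w_{\max}})}{\sigma_0+\sigma_{w_{\max}}}\xrightarrow{d}\calN\Big(0,\frac1{1-\rho}\Big).
\]
In particular, the oracle limit holds whenever $H(1+\Ent)=o(T)$.
\end{theorem}

For fixed $K$ and fixed variances, the oracle limit needs only $\sqrt T\Delta_{\min}\to\infty$, at any speed. With unit variances and a common gap $\Delta\le1$, it needs only $K=o(T\Delta^2)$. Appendix~\ref{app:ex} gives a general sufficient condition and sequences with positive load.

The main difficulty is a circular dependence. The winner's confidence level depends on the sample sizes of the other treatments, and these are controlled only while the winner's index stays above its mean. We bound the ranks by variables that are independent of the winner's outcomes, and close the argument by induction over time. The proof is completed in Appendix~\ref{app:clt}.

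\subsection{Nonasymptotic result}

Let $\Phi$ be the standard normal distribution function.

\begin{proposition}\label{prop:finite}
Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] On every instance, ties included, \eqref{eq:unb} holds. Moreover, with $C=C(\kappa)$, whenever $\PP(\hat w=w)>0$,
\[
\sup_x\big|\PP(\hat\tau-\tau_w\le x\hat V^{1/2}\mid\hat w=w)-\Phi(x)\big|\le CT^{-1/6}.
\]
\item[(b)] Suppose that $\eta:=H/T<1$ and $\rho_T\le\rho_0<1$. Put $\varepsilon=\eta^{1/8}+\rho_T\,e^{-\sqrt{\log(1/\eta)}}$. There is $C=C(\kappa,\rho_0)$ such that
\begin{gather*}
\PP\big(\hat w=w_{\max},\ T_0\le(\rho_T+C\eta^{1/8})T\big)\ge1-C\varepsilon,\\
\sup_x\big|\PP\big(\sqrt{T_1/T}\,Z_T\le x\big)-\Phi(x)\big|\le C\varepsilon .
\end{gather*}
\item[(c)] On a fixed instance, the vector of final allocation proportions is $p^*+O_P(T^{-1/4})$.
\end{enumerate}
\end{proposition}

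By (a), the usual Wald interval for the selected effect has asymptotically correct conditional coverage, uniformly over instances. The experimenter never needs to know $\rho$. The proof is in Appendix~\ref{app:finite}.

\subsection{Minimax optimality}

A lower bound must involve more than one instance, since a procedure could otherwise guess the answer. Fix any sequence $\nu_T$ of Gaussian instances with load $\rho\in[0,\infty]$. Let $\calC$ be the class of Gaussian sequences with the same $K$, the same variances and the same load.

We resample $\nu_T$ as follows. Keep the control, the winner and all variances. Draw the standardized gaps of the inferior treatments independently and uniformly from the list $(\Delta_w/\sigma_w)_{w\in\calI}$. Then add $t\sigma_{w_{\max}}/\sqrt T$ to the winner's mean and subtract $t\sigma_0/\sqrt T$ from the control's mean. Let $\tilde\PP_t$ be the joint law of this random instance and the experiment. By Lemma~\ref{lem:stable}, the random instance still has load $\rho$, in probability.

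\begin{theorem}\label{thm:lower}
Consider any procedure. It may depend on $\nu_T$, and so may know the variances.
\begin{enumerate}
\item[(a)] Suppose that it is root-$T$ consistent along every sequence in $\calC$, or that $\PP(\hat w=w_{\max})\to1$ along every sequence in $\calC$. Then $\rho\le1$, and under $\tilde\PP_0$ the inferior treatments receive at least $(\rho-o_P(1))T$ units.
\item[(b)] Suppose that it is root-$T$ consistent along every sequence in $\calC$. Then $\rho<1$ and, for every $x>0$,
\begin{equation}\label{eq:lower}
\lim_{A\to\infty}\limsup_{T\to\infty}\inf_{|t|\le A}\tilde\PP_t(|Z_T|\le x)\le2\Phi\big(x\sqrt{1-\rho}\big)-1 .
\end{equation}
In particular, if $Z_T\xrightarrow{d}\calN(0,v)$ along every sequence in $\calC$, then $v\ge1/(1-\rho)$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:clt}, Algorithm~\ref{alg} attains \eqref{eq:lower} with equality. So unknown variances and the constraint \eqref{eq:unb} cost nothing to first order. The two theorems also show that, when $\Ent\to\infty$, consistent selection has a sharp budget threshold at $T=2H\,\Ent$.

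The next result shows why the definition of load includes $H=o(T)$. Its two cases are exhaustive up to subsequences. The first is an adaptive version of the obstruction of Hirano and Porter (2012). The second uses the reflections of Carpentier and Locatelli (2016).

\begin{proposition}\label{prop:H}
Let $\nu_T$ be Gaussian with unit variances, $K=o(T)$, and $H\ge cT$ for some $c>0$.
\begin{enumerate}
\item[(a)] If $\sqrt T\Delta_{\min}$ is bounded, no procedure makes $Z_T$ converge to one and the same law along all the sequences obtained by adding $t/\sqrt T$, $t\in\mathbb R$, to the winner's mean.
\item[(b)] If $\sqrt T\Delta_{\min}\to\infty$, no procedure is root-$T$ consistent along $\nu_T$ and along all the sequences obtained by reflecting one inferior mean about the winner's mean. (A reflection does not increase $H$.)
\end{enumerate}
\end{proposition}

Finally, it is necessary to go beyond the two-stage format of MUSE. In a \emph{two-stage} procedure the pilot sizes are deterministic, and all remaining sample sizes are chosen at the end of the pilot.

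\begin{proposition}\label{prop:two}
Let $K=2$ and let the outcomes be Gaussian with unit variances. No two-stage procedure has $Z_T\xrightarrow{d}\calN(0,1)$ along all sequences with load $0$.
\end{proposition}

\section{Discussion}\label{sec:disc}

When $H=o(T)$, finding the winner takes $2H\,\Ent+o(T)$ units, and the rest of the budget can be used as efficiently as by an oracle. Several questions remain.
\begin{itemize}
\item Mean squared error. Like \eqref{eq:muse}, our results concern limit laws. A rare selection error can still dominate the mean squared error, and we do not control that contribution.
\item Finite-sample constants. The entropy grows at most like $\log\log K$, so the limit with $\rho>0$ is approached very slowly. We have not optimized the constants in the design or the exponents in Proposition~\ref{prop:finite}.
\item The exact list of gaps. Theorem~\ref{thm:lower} applies to every sequence of gap lists that has a load, but it bounds performance on resampled copies of the list. We have not proved the same constant for relabelings of the list alone.
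\end{itemize}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Aronow, P. M., Kallus, N. and Lopatto, P. (2026). A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.

Carpentier, A. and Locatelli, A. (2016). Tight (lower) bounds for the fixed budget best arm identification bandit problem. \emph{COLT}.

Chen, L. and Li, J. (2016). Open problem: Best arm identification: almost instance-wise optimality and the gap entropy conjecture. \emph{COLT}.

Chen, L., Li, J. and Qiao, M. (2017). Towards instance optimal bounds for best arm identification. \emph{COLT}.

Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. \emph{Biometrika} 62.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann. Math. Statist.} 35.

Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. \emph{COLT}.

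Hahn, J., Hirano, K. and Karlan, D. (2011). Adaptive experimental design using the propensity score. \emph{J. Bus. Econom. Statist.} 29.

Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. \emph{Econometrica} 80.

Jamieson, K., Malloy, M., Nowak, R. and Bubeck, S. (2014). lil'UCB: An optimal exploration algorithm for multi-armed bandits. \emph{COLT}.

Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. \emph{Ann. Statist.} 15.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.} 6.

Lattimore, T. (2018). Refining the confidence level for optimistic bandit strategies. \emph{J. Mach. Learn. Res.} 19(20).

Neyman, J. (1934). On the two different aspects of the representative method. \emph{J. Roy. Statist. Soc.} 97.

Petrov, V. V. (1995). \emph{Limit Theorems of Probability Theory}. Oxford University Press.

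Xu, J., Qian, J. and Gao, Z. (2025). MUSE: Multi-treatment experiment design for winner selection and effect estimation. arXiv:2510.04489.

Yao, J., Zhao, J. and Zhou, X. (2026). Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.

Zhang, K., Liu, G. and Shi, W. (2024). An upper confidence bound approach to estimating the maximum mean. Preprint.
\par\endgroup

\appendix

\section{Additional examples}\label{app:ex}

\begin{example}[Arbitrary gaps]
Consider the highest nonempty class and the $\lceil2\log_2K\rceil$ classes just below it. Every inferior treatment outside them has $h_w\le H/K^2$, so these treatments carry at most a share $1/K$ of $H$. The chain rule for entropy gives
\[
\Ent\le\log2+\log(2\log_2K+2)+(\log K)/K .
\]
Hence $H\log\log(3K)=o(T)$ always suffices for the oracle limit.
\end{example}

\begin{example}[Positive load]
Take unit variances and gaps $\Delta\sqrt j$ for $1\le j<K$, where $K\to\infty$ and $K\le\Delta^{-2}$. Then $H\sim\Delta^{-2}\log K$. Every nonempty class, except possibly the lowest, has $H_r\asymp\Delta^{-2}$, so $\Ent=\log\log K+O(1)$. The budget $T\sim c\,\Delta^{-2}\log K\log\log K$ gives load $2/c$. For $c>2$ the optimal variance is $c/(c-2)$ times the oracle variance. For $c\le2$ no procedure is root-$T$ consistent over $\calC$.
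\end{example}

\section{Proof}

Write $b=w_{\max}$ and $\eta=H/T$. For a nonempty class put $L_r=\log(T/H_r)$, and put $\ell_w=L_r$ for $w$ in class $r$. Define
\begin{equation}\label{eq:Lambda}
\Lambda=2\sum_{w\in\calI}h_w\ell_w=2\sum_rH_rL_r=T\rho_T+2T\eta\log(1/\eta).
\end{equation}
If $\eta\to0$, the load is therefore $\lim\Lambda/T$. For $\eta\le1/e$ we have
\begin{equation}\label{eq:basic}
L_r\ge\log(1/\eta),\qquad h_w\ell_w\le\max_rH_rL_r\le T\sqrt\eta,\qquad K\le2\eta T,\qquad T\ge1/\eta .
\end{equation}
We generate the experiment from independent i.i.d.\ sequences, one per arm, so that the $i$th outcome of arm $w$ is $\mu_w+\sigma_wX_{w,i}$. Let $S_{w,n}=\sum_{i\le n}X_{w,i}$.

\subsection{Proof of Theorem~\ref{thm:lower}}

In this subsection and the next, $N_w$ denotes the final sample size of arm $w$.

\begin{lemma}\label{lem:stable}
Suppose that the list $(h_w)$ has load $\rho\in[0,\infty]$.
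\begin{enumerate}
\item[(i)] The load is unchanged if all entries are multiplied by factors that tend to $1$ uniformly, or if one entry of size $o(T)$ is added or deleted.
\item[(ii)] Draw $K-1$ pairs $(\tilde h_w,\tilde\ell_w)$ independently and uniformly from the list $(h_w,\ell_w)$. Then $2\sum_w\tilde h_w\tilde\ell_w=\Lambda+o_P(T+\Lambda)$, and $(\tilde h_w)$ has load $\rho$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Mark the rescaled list by primes and put $\pi_r=\max\{H_{r-1},H_r,H_{r+1}\}/T$, with $H_{-1}=0$. For large $T$ each entry moves by at most one class. Since $\log y\le y$,
\[
H'_r\log(T/H'_r)\le H_r'\log(1/\pi_r)+T\pi_r .
\]
Summing gives $\Lambda'\le(1+o(1))\Lambda+6H$, and the same holds with the two lists exchanged. The function $y\log(1/y)$ is increasing and subadditive near $0$. So adding or deleting an entry $h=o(T)$ changes $\Lambda$ by at most $2h\log(T/h)=o(T)$.

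(ii) The sum $2\sum\tilde h_w\tilde\ell_w$ has mean $\Lambda$ and, by \eqref{eq:basic}, variance at most $2T\sqrt\eta\,\Lambda$. This proves the first claim. Next, $\EE\tilde H=H=o(T)$ and
\[
\tilde\Lambda=2\sum_w\tilde h_w\tilde\ell_w-2\sum_r\tilde H_r\log(\tilde H_r/H_r).
\]
We have $|y\log y|\le1+y^2$ and $\EE\tilde H_r^2\le2H_r^2$. So the last term has expected absolute value at most $6H=o(T)$.
\end{proof}

We also use a transfer principle. Consider random Gaussian instances with the given $K$ and variances and with load $\rho$ in probability. If the probability of an event has the same limit along every sequence in $\calC$, then it has that limit under the mixture. To see this, choose sets of instances that have probability tending to one and on which $(H/T,\rho_T)$ converges uniformly. Then apply the hypothesis to a worst instance in each set.

\begin{proof}[Proof of part (a)]
\emph{Step 1: one alternative for all gaps.} Let $\delta=\sigma_b(TH)^{-1/4}$. Every resampled gap is at least $\sigma_b/(\kappa\sqrt H)$. So $\delta$ is uniformly negligible relative to the gaps, while $\sqrt T\delta/\sigma_b\to\infty$.

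For $w\in\calI$, obtain $\QQ_w$ from $\tilde\PP_0$ by resetting the mean of $w$ to $\mu_b+\delta$. This deletes $\tilde h_w$ from the list, multiplies the other entries by $1+o(1)$, and adds the entry $\sqrt{TH}=o(T)$. By Lemma~\ref{lem:stable}, the load is still $\rho$ in probability, for any choice $w=w_T$.

Let $F=\{|\hat\tau-\tau_b|<\delta/2\}$ under the first hypothesis and $F=\{\hat w=b\}$ under the second. The transfer principle gives
\[
\tilde\PP_0(F)\to1,\qquad\max_{w\in\calI}\QQ_w(F)\to0 .
\]

\emph{Step 2: change of measure.} Fix $\theta\in(0,1)$. Let $\PP_{w,j}$ be $\tilde\PP_0$ conditioned on $w$ drawing the gap of treatment $j$, where $j$ lies in a class $r\ge1$. The other draws have the same law under $\PP_{w,j}$ and $\QQ_w$. Hence, for the joint law of those draws and the data,
\[
\log\frac{d\PP_{w,j}}{d\QQ_w}=\frac{N_wd^2}2-d\,S_{w,N_w},\qquad d=h_j^{-1/2}+\frac{\delta}{\sigma_w}=(1+o(1))h_j^{-1/2},
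\]
where $S_{w,n}$ is centered under $\PP_{w,j}$. All $o(1)$ terms here are uniform in $w$ and $j$. By Kolmogorov's inequality, for every $A>0$ and large $T$,
\[
\PP_{w,j}(F,\ N_w\le h_j)\le2A^{-2}+e^{A+1}\QQ_w(F).
\]
So the left side is $o(1)$. Next apply Kolmogorov's inequality to $d\max_{n\le2h_jL_r}|S_{w,n}|$ at level $\theta L_r/4$. For large $T$ this gives
\[
\PP_{w,j}\big(h_j<N_w\le2(1-\theta)h_jL_r\big)\le\frac{64}{\theta^2L_r}+e^{(1-\theta/2)L_r}\,\QQ_w\big(2^r<N_w\le2^{r+2}L_r\big).
\]

\emph{Step 3: summing over classes.} Let
\[
W=\sum_{w\in\calI}\tilde h_w\tilde\ell_w\one\{F,\ N_w\le2(1-\theta)\tilde h_w\tilde\ell_w\}.
\]
Average the bounds of Step 2 over the draw $j$, and use $H_re^{L_r}=T$. Class $0$ contributes at most $T\sqrt\eta$, so
\[
\tilde\EE_0W\le o(T+\Lambda)+T\max_w\EE_{\QQ_w}\sum_rL_re^{-\theta L_r/2}\one\{1<N_w/2^r\le4L_r\}.
\]
Put $u_r=N_w/2^r$. A nonzero term of the inner sum has $L_r\ge\max\{\log(1/\eta),u_r/4\}$, so it is at most $C_\theta\,\eta^{\theta/8}e^{-\theta u_r/32}$. The values $u_r>1$ form a geometric progression. Hence the inner sum is $O(\eta^{\theta/8})$, whatever the value of $N_w$. Thus $W=o_P(T+\Lambda)$. On $F$, Lemma~\ref{lem:stable}(ii) now gives
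\[
T\ge\sum_{w\in\calI}N_w\ge2(1-\theta)\Big(\sum_w\tilde h_w\tilde\ell_w-W\Big)=(1-\theta)\Lambda-o_P(T+\Lambda).
\]
Since $\theta$ is arbitrary, (a) follows.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $\mu_b,\mu_0,\tau_b$ denote the unshifted values. For $|t|\le\eta^{-1/4}$ the shift multiplies all gaps by $1+o(1)$, so it preserves the winner and the load. Under $\tilde\PP_t$ we then have $Z_T=\hat t-t$, where $\hat t=\sqrt T(\hat\tau-\tau_b)/(\sigma_0+\sigma_b)$.

A unit assigned to $b$ yields $(Y-\mu_b)/\sigma_b\sim\calN(t/\sqrt T,1)$. A control unit yields $(\mu_0-Y)/\sigma_0$ with the same law. No other arm depends on $t$. Since there are at most $T$ units, $d\tilde\PP_t/d\tilde\PP_0$ has second moment at most $e^{t^2}$.

Fix $\theta>0$ and let $n=\lceil(1-\rho+\theta)T\rceil$. Part (a) and the Cauchy--Schwarz inequality give
\[
\sup_{|t|\le A}\tilde\PP_t(N_0+N_b>n)\to0 .
\]
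Given $n$ i.i.d.\ $\calN(t/\sqrt T,1)$ variables, simulate the resampling and the experiment. Output $t'=\hat t$ if these variables suffice, and $t'=0$ otherwise. By sufficiency, $t'$ has the law of a randomized function of a single $y\sim\calN(t,s^2)$, where $s^2=T/n$. For fixed $y$, the integral over $t$ of the density of $y$, on any interval of length $2x$, is at most $2\Phi(x/s)-1$. Splitting according to whether $|y|\le A$,
\[
\int_{-A}^A\PP_t(|t'-t|\le x)\,dt\le2A\big(2\Phi(x/s)-1\big)+\int_{-A}^A\PP_t(|y|>A)\,dt\le2A\big(2\Phi(x/s)-1\big)+s .
\]
Divide by $2A$, and let $T\to\infty$, $A\to\infty$ and $\theta\to0$ in this order. This proves \eqref{eq:lower}.

If $\rho=1$, then \eqref{eq:lower} and a diagonal argument give $x_T\to\infty$ and $|t_T|\le\eta^{-1/4}$ with $\tilde\PP_{t_T}(|Z_T|\le x_T)\to0$. By the transfer principle this contradicts root-$T$ consistency. The bound on $v$ follows from \eqref{eq:lower} and the same principle.
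\end{proof}

\subsection{Proofs of Propositions~\ref{prop:H} and~\ref{prop:two}}

\begin{proof}[Proof of Proposition~\ref{prop:H}]
(a) Pass to a subsequence with $\sqrt T\Delta_{\min}\to g$. Let $W=\sqrt T(\hat\tau-\tau_b)$, with $\tau_b$ unshifted. For real $u$, the function
\[
f_T(t)=\EE_te^{iuW}=\EE_0\exp\Big(iuW+\frac{tS_{b,N_b}}{\sqrt T}-\frac{t^2N_b}{2T}\Big)
\]
extends to an entire function of $t$. Since $N_b\le T$, it satisfies $|f_T(t)|\le e^{(\operatorname{Im}t)^2/2}$. Suppose that $Z_T$ has a common limit law, with characteristic function $\varphi$. Then $f_T(t)\to\varphi(2u)e^{iu\max\{t,-g\}}$ for real $t$. By Montel's theorem this limit extends to an entire function. For small $u\ne0$ it is constant on a half-line without being constant, a contradiction.

(b) For large $T$, the entries $h_w>1$ sum to at least $H-K\ge cT/2$. So some $j$ with $h_j=\Delta_j^{-2}$ has $\EE N_j\le2h_j/c$. Let $\PP'$ be the law after reflecting $\mu_j$. Then $\mathrm{KL}(\PP\|\PP')=2\Delta_j^2\,\EE N_j\le4/c$. For $F=\{|\hat\tau-\tau_b|<\Delta_j/2\}$, root-$T$ consistency would give $\PP(F)\to1$ and $\PP'(F)\to0$. By the data processing inequality the divergence would then be unbounded.
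\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Suppose that such a procedure exists, and take any sequence with load $0$. Shift $(\mu_b,\mu_0)$ by $(1,-1)/\sqrt T$ or by $(2,0)/\sqrt T$. Both shifts preserve the load. Under either one, $Z_T$ computed with the unshifted centering tends to $\calN(1,1)$. The divergences from the unshifted law to the shifted laws are $\EE(N_0+N_b)/(2T)$ and $2\EE N_b/T$. By data processing and lower semicontinuity, each has lower limit at least $1/2$. So the inferior treatment gets $o(T)$ units in expectation, and the winner gets at least $(1/4-o(1))T$.

Either treatment can be the inferior one, so their pilot sizes satisfy $m_1+m_2=o(T)$. Choose $\Delta>0$ with $T\Delta^2\to\infty$ and $(m_1+m_2)\Delta^2\to0$. The sequences $(\mu_0,\mu_1,\mu_2)=(0,\Delta,0)$ and $(0,0,\Delta)$ both have load $0$. The total variation distance between their pilot laws tends to zero. So the two values of $\EE N_1/T$ differ by $o(1)$, a contradiction.
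\end{proof}

\subsection{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

Constants $C$ may change from line to line. They depend only on $\kappa$ and, in part (b), on $\rho_0$. In part (b) we may assume that $\eta$ is smaller than any given constant of this kind, since the claims are otherwise trivial for large $C$. We assume this in Lemmas~\ref{lem:tail} and~\ref{lem:stop}. In particular $\Lambda\le2T$.

Put $D_{w,n}=\sum_{i\le n}(X_{w,i}^2-1)$. The standardized sample variance is $s_{w,n}^2=1+D_{w,n}/n-(S_{w,n}/n)^2$. By \eqref{eq:ass}, $\EE S_{w,n}^4\le Cn^2$ and $\EE D_{w,n}^2\le\kappa n$. Kolmogorov's inequality, applied to both sums, gives
\begin{equation}\label{eq:sd}
\PP\Big(\min_{k\le n<2k}s_{w,n}<1-\theta\Big)\le\frac C{k\theta^2}\qquad(0<\theta<1).
\end{equation}
Define $\Gamma_{w,n}(x)=S_{w,n}/\sqrt n+s_{w,n}z(x)$, which is nonincreasing in $x$. The index can be written as
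\begin{equation}\label{eq:U}
U_w=\mu_w+\frac{\sigma_w}{\sqrt{N_w}}\,\Gamma_{w,N_w}\Big(\frac{N_wR_w}T\Big).
\end{equation}
We also set
\[
\psi(x)=xe^{-\sqrt{2\log_+(1/x)}},\qquad a_n=\frac1T\sum_{v\in\calI}\min\Big\{n,\frac{h_v^2}n\Big\},\qquad M=2T\eta^{1/8},
\]
with $\psi(0)=0$. Both $\psi(x)$ and $\psi(x)/x$ are nondecreasing, and $\psi(x)\le x$. The next three lemmas concern only the outcome sequences, not the design.

\begin{lemma}\label{lem:cross}
For every arm $w$, integer $k\ge1$ and $x>0$,
\[
\PP\Big(\min_{k\le n<2k}\Gamma_{w,n}(x)<2\Big)\le C\psi(x)+Ck^{-1/4}.
\]
\end{lemma}

\begin{proof}
Drop the subscript $w$. Let $v=\min\{\sqrt{2\log_+(1/x)},k^{1/4}\}$ and $y=v+6\le z(x)$. By \eqref{eq:sd}, outside an event of probability $Cy^2/k\le Ck^{-1/2}$ we have $s_ny\ge y-1$ for all $n\in[k,2k)$. In that case the event in the lemma forces $-S_n>(y-3)\sqrt n$ for some such $n$.

Partition the integers in $[k,2k)$ into at most $Cy$ blocks $[n',n'']$ with $n''\le(1+1/y)n'$. On a block, $(y-3)\sqrt n\ge(y-3.5)\sqrt{n''}$. Sums of independent centered variables with unit variance satisfy
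\[
\PP\Big(\max_{i\le n}S_i\ge t\Big)\le2\PP\big(S_n\ge t-\sqrt{2n}\big)
\]
(Petrov 1995, Chapter 2). Apply this to $-S$, and then apply the Berry--Esseen theorem. Each block contributes at most
\[
2\Phi(-(y-5))+Ck^{-1/2}\le\frac{e^{-v^2/2-v}}{v+1}+Ck^{-1/2}.
\]
The sum over blocks is at most $Ce^{-v^2/2-v}+Ck^{-1/4}$. If $v=k^{1/4}$, then $e^{-v}\le k^{-1/4}$. Otherwise $e^{-v^2/2-v}\le\psi(x)$.
\end{proof}

\begin{lemma}\label{lem:tail}
For $w\in\calI$, let $E_{w,n}=\{\Gamma_{w,n}(a_n)\ge\sqrt{n/h_w}\}$. Then
\[
\sum_{n>2h_w\ell_w}\PP(E_{w,n})\le Ch_w\sqrt{\ell_w}.
\]
\end{lemma}

\begin{proof}
Put $\lambda=\sqrt{2\ell_w}\ge3$, $g=\sqrt{n/h_w}$ and $y=g-\lambda>0$. Every $v$ in the class of $w$ has $h_w/2<h_v<n$. Hence $a_n\ge e^{-\ell_w}/(2g^2)$, and
\[
z(a_n)\le\sqrt{\lambda^2+2\log(2g^2)}+6\le\lambda+\frac{\log(2\lambda^2)+2y/\lambda}{\lambda}+6\le\lambda+7+\frac y4 .
\]
The first inequality also gives $z(a_n)^2\le C\lambda g$.

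At most $Ch_w\lambda$ values of $n$ have $y<28$. For $y\ge28$ we have $z(a_n)\le g-y/2$. Then $E_{w,n}$ implies $S_{w,n}/\sqrt n\ge y/4$ or $s_{w,n}-1\ge y/(4z(a_n))$. The second event implies $D_{w,n}/n\ge y/(2z(a_n))$. Since $n\ge g^2$ and $g\le\lambda y^2$,
\[
\PP(E_{w,n})\le\frac C{y^4}+\frac{Cz(a_n)^2}{ny^2}\le\frac{C\lambda}{gy^2}.
\]
The last expression decreases in $n$. Comparing with an integral, with $dn=2h_wg\,dy$, its sum is at most $C+Ch_w\lambda\int_{28}^\infty y^{-2}dy\le Ch_w\lambda$.
\end{proof}

\begin{lemma}\label{lem:stop}
With probability at least $1-C\eta^{1/4}$, both of the following hold:
\begin{align}
\sqrt n\,\Gamma_{w,n}(n/T)&<n/\sqrt{h_w}+\sqrt T/\kappa&&\text{for all }w\in\calI,\ n\le T,\label{eq:stop1}\\
\sqrt n\,\Gamma_{b,n}(n/T)&<\sqrt T/\kappa&&\text{for all }n\le M.\label{eq:stop2}
\end{align}
\end{lemma}

\begin{proof}
Since $ns_{w,n}^2\le n+|D_{w,n}|$, each left side is at most $\sqrt n\,z(n/T)+B_{w,n}$, where
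\[
B_{w,n}=|S_{w,n}|+z(1/T)|D_{w,n}|^{1/2}.
\]
The function $\sqrt x\,z(x)$ is bounded on $(0,1]$ and tends to $0$ at $0$. So it is at most $1/(2\kappa)$ on some interval $(0,x_0]$. For small $\eta$ it is at most $x/(2\sqrt\eta)$ on $[x_0,1]$, and $M\le x_0T$. As $h_w\le\eta T$, the term $\sqrt n\,z(n/T)$ is at most half of the right side in both \eqref{eq:stop1} and \eqref{eq:stop2}.

Doob's inequality gives $\EE\max_{n<2k}B_{w,n}^4\le C(k^2+k\log^2T)\le C(k^2+k\sqrt T)$. So \eqref{eq:stop1} fails for a given $w$ with probability at most
\[
C\sum_{k=1,2,4,\dots}(k^2+k\sqrt T)\min\{T^{-2},h_w^2k^{-4}\}\le Ch_w/T,
\]
as one sees by splitting the sum at $k=\sqrt{h_wT}\ge\sqrt T$. The sum over $w$ is at most $C\eta$. In the same way, \eqref{eq:stop2} fails with probability at most $C(M^2+M\sqrt T)/T^2\le C\eta^{1/4}$.
\end{proof}

\begin{proof}[Proof of part (a)]
Condition on the history $\mathcal F$ before the estimation stage. Then $\hat w$ and $n_0,n_{\hat w}\ge q$ are fixed, and $\hat\tau$ is a difference of means of fresh independent samples. It has mean $\tau_{\hat w}$, which gives \eqref{eq:unb}, and variance $V=\sigma_0^2/n_0+\sigma_{\hat w}^2/n_{\hat w}$. The Berry--Esseen theorem gives
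\begin{equation}\label{eq:BE}
\sup_x\big|\PP(\hat\tau-\tau_{\hat w}\le xV^{1/2}\mid\mathcal F)-\Phi(x)\big|\le Cq^{-1/2}.
\end{equation}
By Chebyshev's inequality, $\PP(|\hat V/V-1|>q^{-1/3}\mid\mathcal F)\le Cq^{-1/3}$. So replacing $V$ by $\hat V$ in \eqref{eq:BE} costs at most $Cq^{-1/3}\le CT^{-1/6}$.
\end{proof}

\begin{proof}[Proof of part (b)]
A \emph{round} is one execution of line 3 of Algorithm~\ref{alg}. Sample sizes and indices refer to the start of the round. Call a round \emph{regular} if $U_b\ge\mu_b$ in all strictly earlier rounds.

\emph{Step 1: counting inferior treatments.} For $n\ge0$, let $\beta_n=\#\{v\in\calI:2h_v\ell_v\ge n\}$. For each treatment $w$, set $\xi_{w,n}=K$ if $0\le n<m$, and
\[
\xi_{w,n}=\frac{Ta_n}n+\sum_{v\in\calI\setminus\{w\}:\ 2h_v\ell_v<n}\one_{E_{v,n}}\qquad\text{if }n\ge m.
\]
These variables do not involve the outcomes of $w$, and $\xi_{w,n}\le\xi_{b,n}$. We claim that in every regular round
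\begin{equation}\label{eq:count}
\#\{v\in\calI\setminus\{w\}:N_v>n\}\le\beta_n+\xi_{w,n}.
\end{equation}
This is trivial for $n<m$. For $n\ge m$, order the treatments counted on the left by the time at which they received their $(n+1)$th unit. When the $i$th of them, say $v$, was chosen for that unit, it had $R_v\ge i$ and $U_v\ge U_b\ge\mu_b$. If $i\ge Ta_n/n$, then \eqref{eq:U} and $\Delta_v/\sigma_v\ge h_v^{-1/2}$ show that $E_{v,n}$ occurs. At most $Ta_n/n$ values of $i$ are smaller. This proves \eqref{eq:count}.

Let $\Xi=\sum_{n\ge0}\xi_{b,n}$. We have
\[
\sum_{n\ge1}\frac{Ta_n}n\le\sum_{v\in\calI}\int_0^\infty\min\{1,h_v^2/x^2\}\,dx=2H .
\]
Lemma~\ref{lem:tail}, the Cauchy--Schwarz inequality and \eqref{eq:basic} now give
\begin{equation}\label{eq:Xi}
\EE\,\Xi\le Km+2H+C\sqrt{H\Lambda}\le CT\sqrt\eta .
\end{equation}
Take $w=b$ in \eqref{eq:count} and sum over $n$, using the bound $K$ at $n=0$. Note also that $\beta_n=0$ for $n>2T\sqrt\eta$, so $\xi_{b,n}\ge1$ whenever $2T\sqrt\eta<n<\max_{v\in\calI}N_v$. Thus, in every regular round,
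\begin{equation}\label{eq:total}
\sum_{v\in\calI}N_v\le\Lambda+\Xi,\qquad\max_{v\in\calI}N_v\le1+2T\sqrt\eta+\Xi .
\end{equation}

\emph{Step 2: bounding the ranks.} Let $k$ range over the numbers $m,2m,4m,\dots$ that are at most $M$. Suppose that a treatment $w$ has $k\le N_w<2k$ in a regular round. By \eqref{eq:count}, $R_w\le2+\beta_{k/2}+\xi_{w,j}$ for every $j\in[k/2,k)$. Averaging over $j$ gives
\begin{equation}\label{eq:rank}
\frac{N_wR_w}T\le x_k+\zeta_{w,k},\qquad x_k=\frac{2k\beta_{k/2}}T,\qquad\zeta_{w,k}=\frac4T\Big(k+\sum_{k/2\le j<k}\xi_{w,j}\Big).
\end{equation}
We need three estimates:
\begin{equation}\label{eq:three}
\sum_k\EE\zeta_{w,k}\le C\eta^{1/8},\qquad\sum_kx_k\le\frac{8\Lambda}T,\qquad\max_kx_k\le C\sqrt\eta .
\end{equation}
The first follows from $\sum_kk\le2M$ and \eqref{eq:Xi}. For the second, a treatment $v$ is counted in $\beta_{k/2}$ only if $k\le4h_v\ell_v$, and these $k$ sum to at most $8h_v\ell_v$. For the third, class $r$ has at most $H_r/2^r$ members. It contributes to $\beta_{k/2}$ only if $u_r:=k/2^r\le8L_r$, and then $H_r/T=e^{-L_r}\le\sqrt\eta\,e^{-u_r/16}$. Hence $x_k\le2\sqrt\eta\sum_ru_re^{-u_r/16}\le C\sqrt\eta$.

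\emph{Step 3: an index stays above its mean.} For each treatment $w$, let $G_w$ be the event that
\[
\Gamma_{w,n}(x_k+\zeta_{w,k})\ge2\quad\text{for all $k$ as in Step 2 and all }n\in[k,2k).
\]
The $\zeta_{w,k}$ are independent of the outcomes of $w$, so Lemma~\ref{lem:cross} applies conditionally on them. Use $\psi(x+\zeta)\le\psi(2x)+2\zeta$, the estimates \eqref{eq:three}, and $m^{-1/4}\le C\eta^{1/8}$. With \eqref{eq:Lambda}, we obtain
\begin{equation}\label{eq:G}
\PP(G_w^c)\le C\sum_k\psi(2x_k)+C\eta^{1/8}\le C\frac\Lambda Te^{-\sqrt{\log(1/\eta)}}+C\eta^{1/8}\le C\varepsilon .
\end{equation}
By \eqref{eq:U} and \eqref{eq:rank}, on $G_w$ every regular round with $N_w\le M$ has
\begin{equation}\label{eq:margin}
U_w\ge\mu_w+2\sigma_w/\sqrt{N_w}.
\end{equation}

\emph{Step 4: induction and stopping.} Let $\mathcal E$ be the intersection of $G_b$, the event $\{\Xi\le T\eta^{1/4}\}$ and the event of Lemma~\ref{lem:stop}. By \eqref{eq:Xi} and \eqref{eq:G}, $\PP(\mathcal E)\ge1-C\varepsilon$. We work on $\mathcal E$.

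In a regular round, \eqref{eq:total} gives $\max_{v\in\calI}N_v\le2T\eta^{1/4}$. In the selection stage, $b$ receives a unit only when $N_b^2<T\max_{v\in\calI}N_v$. Hence
\begin{equation}\label{eq:Nb}
N_b\le\max\Big\{m,\ 1+\big(T\max_{v\in\calI}N_v\big)^{1/2}\Big\}\le M .
\end{equation}
So \eqref{eq:margin} holds for $b$, and the next round is regular. The first round is regular by definition, so all rounds are. It follows that
\[
T_0\le m+M+\Lambda+\Xi\le(\rho_T+C\eta^{1/8})T<T-2q .
\]
The selection stage therefore ends by the sample-size rule and not by the budget cap.

Suppose that it ends with $\hat w=w\in\calI$. Then $N_w^2\ge TN_b$, and
\[
U_w\ge U_b\ge\mu_b+\frac{2\sigma_b}{\sqrt{N_b}}\ge\mu_w+\frac{\sigma_w}{\sqrt{h_w}}+\frac{\sigma_w\sqrt T}{\kappa N_w}.
\]
By \eqref{eq:U} and $R_w\ge1$, this contradicts \eqref{eq:stop1}. Hence $\hat w=b$, and the first claim of (b) is proved.

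\emph{Step 5: normal approximation.} By Chebyshev's inequality, the pilot standard deviations of arms $0$ and $b$ have relative error at most $\eta^{1/8}$, except with probability $C/(m\eta^{1/4})\le C\eta^{1/4}$. So on an $\mathcal F$-measurable event of probability at least $1-C\varepsilon$,
\[
\hat w=b,\qquad T_1\ge(1-\rho_0)T/2,\qquad|n_0/T_1-p_0^*|\le C\eta^{1/8}.
\]
By \eqref{eq:ass}, $p_0^*$ is bounded away from $0$ and $1$. On this event, therefore, $T_1V=(\sigma_0+\sigma_b)^2(1+O(\eta^{1/8}))$. The second claim now follows from \eqref{eq:BE}.
\end{proof}

\begin{proof}[Proof of part (c)]
On a fixed instance, $\PP(\mathcal E)\to1$, $\Lambda=O(\log T)$, and $\Xi=O_P(\sqrt T)$ by \eqref{eq:Xi}. Then \eqref{eq:total} and the first inequality in \eqref{eq:Nb} give $T_0=O_P(T^{3/4})$. Also $\hat p-p_0^*=O_P(m^{-1/2})=O_P(T^{-1/4})$ and $q=O(\sqrt T)$. The claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

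\begin{proof}
Here $\varepsilon\to0$. Proposition~\ref{prop:finite}(b) gives consistent selection, $T_0/T\le\rho+o_P(1)$, and $\sqrt{T_1/T}\,Z_T\xrightarrow{d}\calN(0,1)$. By Slutsky's theorem, it remains to show that $T_0/T\ge\rho-o_P(1)$.

We work on $\mathcal E$, in the last round. For $w\in\calI$ we have $U_w\le U_b$ and $N_b^2\ge TN_w$. By \eqref{eq:stop2} and \eqref{eq:Nb},
\[
U_w\le\mu_b+\frac{\sigma_b\sqrt T}{\kappa N_b}\le\mu_b+\frac{\sigma_w}{\sqrt{N_w}}.
\]
If $h_w>1$, then $\Delta_w/\sigma_w=h_w^{-1/2}$, and this inequality reads
\begin{equation}\label{eq:last}
\Gamma_{w,N_w}(N_wR_w/T)\le\sqrt{N_w/h_w}+1 .
\end{equation}

Fix $\theta\in(0,1)$. Call $w\in\calI$ \emph{typical} if its class satisfies $r\ge\eta^{-1/4}$, if $G_w$ occurs, and if
\[
|S_{w,n}|\le\ell_w^{1/4}\sqrt n\quad\text{and}\quad s_{w,n}\ge1-\theta\qquad\text{for all }n\in[h_w,2h_w\ell_w].
\]
Apply Kolmogorov's inequality and \eqref{eq:sd} on dyadic blocks. The displayed condition then fails with probability at most $C\log(4\ell_w)/\sqrt{\ell_w}+C/(\theta^2h_w)$. Together with \eqref{eq:G}, this shows that a treatment in a class $r\ge\eta^{-1/4}$ is typical with probability $1-o(1)$, uniformly in $w$. By \eqref{eq:basic}, the lower classes contribute $O(T\eta^{1/4})$ to $\Lambda$. Markov's inequality gives
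\begin{equation}\label{eq:typ}
2\sum_{w\text{ typical}}h_w\ell_w=\Lambda-o_P(T).
\end{equation}

Let $K_r$ be the number of treatments with $N_v\ge2^r$, so that $\sum_{r\ge0}2^rK_r\le2T$. Put
\[
J_r=\log(4L_r)+\log(1+2^rK_r/H_r).
\]
We claim that every typical $w$ in class $r$ satisfies
\begin{equation}\label{eq:Nw}
N_w\ge h_w\big\{2(1-\theta)^2L_r-2J_r-CL_r^{3/4}\big\}.
\end{equation}
This is clear if $N_w>2h_wL_r$, so suppose otherwise. Since $N_w\le M$, \eqref{eq:margin} shows that the left side of \eqref{eq:last} is at least $2$. Hence $N_w\ge h_w\ge2^r$, and so $R_w\le K_r$. It follows that $N_wR_w\le4L_r2^rK_r$ and $\log(T/(N_wR_w))\ge L_r-J_r$. Now \eqref{eq:last} and typicality give
\[
\sqrt{N_w/h_w}\ge(1-\theta)\sqrt{2(L_r-J_r)_+}-L_r^{1/4}-1 .
\]
The inequality $(x-y)_+^2\ge x^2-2xy$ for $x,y\ge0$ yields \eqref{eq:Nw}.

Since $\min_rL_r\to\infty$ and $\Lambda=O(T)$, we have $\sum_rH_r\{\log(4L_r)+L_r^{3/4}\}=o(T)$. By Jensen's inequality,
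\[
\sum_rH_r\log(1+2^rK_r/H_r)\le H\log(1+2T/H)=o(T).
\]
Summing \eqref{eq:Nw} over typical $w$ and using \eqref{eq:typ}, we get $T_0\ge(1-\theta)^2\Lambda-o_P(T)$. Since $\Lambda/T\to\rho$ and $\theta$ is arbitrary, the proof is complete.
\end{proof}

\end{document}
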